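# The Residual Bounds the Bias: Distribution Feature Matching with Random Classes and Arbitrary Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distribution feature matching (DFM) is applied to a contaminated target, the contamination splits in feature space into two parts. The part orthogonal to the source classes is harmless and appears as the residual of the fit. The parallel part biases the estimate and cannot be observed. We ask whether the first part controls the second, and show that it does whenever the source classes are independent draws from a population of classes. The population, the feature mapping and the contaminating distribution are all arbitrary. Each proportion obeys the least squares standard error formula up to an absolute constant, with a number of degrees of freedom computed from the source Gram matrix. This rests on a distribution-free tail inequality for partial correlations of i.i.d. vectors in a Hilbert space. Its tail and the length of the resulting confidence intervals are both optimal in order.

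## 1 Introduction

Consider class distributions $\mathbb P_1,\dots,\mathbb P_c$ on a space $\mathcal X$. In the contaminated label shift model of Dussap, Blanchard and Chérief-Abdellatif [5], the target distribution is
$$\mathbb Q=\sum_{i=1}^c\alpha_i^*\mathbb P_i+\alpha_0^*\mathbb Q_0. \tag{$\mathcal{CLS}$}$$
We observe $n$ points from each $\mathbb P_i$ and $m$ points from $\mathbb Q$, all independent given these distributions. We allow $n=m=\infty$, meaning that the distributions are known. Neither $\mathbb Q_0$ nor its weight $\alpha_0^*$ is known.

The analysis in [5] embeds distributions in a Hilbert space and separates the effect of $\mathbb Q_0$ into an orthogonal term $B^\perp$ and a parallel term $B^\parallel$. Only $B^\parallel$ causes asymptotic bias, and only $B^\perp$ can be estimated. This suggests a question: *does a small residual certify a small bias?*

In the worst case it does not. A clean target with $\alpha_1^*=1/2$ is also a target with $\alpha_1^*=0$ contaminated by $\mathbb Q_0=\mathbb P_1$. However, this contamination is tailored to one particular class. We exclude such tailoring through a *random classes* hypothesis:
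$$\text{conditionally on }\mathbb Q_0,\text{ the distributions }\mathbb P_1,\dots,\mathbb P_c\text{ are i.i.d.} \tag{$\mathcal{RC}$}$$
Their common law is unknown and unrestricted. The contamination may be background noise, a further draw from the same population, or a mixture of many new classes. It may be chosen by an adversary who knows the population and the feature mapping. The proportions $\alpha^*$ may depend on all the distributions in any way. Probabilities below include the draw of the classes.

### 1.1 Related literature

Work on class proportions with an unseen class usually secures identifiability through a condition relating $\mathbb Q_0$ to the $\mathbb P_i$. Examples are irreducibility and support conditions [2, 6, 12], and separability by a kernel function [11]. Liu et al. [8] obtain asymptotic confidence intervals under a density ratio model. Classes have been treated as random draws for another purpose, the extrapolation of classification accuracy [15].

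DFM is a least squares problem in which each class is a regressor, so contamination bias is a form of omitted variable bias. Its expression through a partial correlation is classical. Cinelli and Hazlett [3] benchmark that correlation against the observed regressors, given a postulated bound on their relative strength. Random sampling of regressors is used to motivate such postulates in [1], and to compare them asymptotically in [4].

The closest results concern $t$-statistics with random regressors. For spherically symmetric regressors, Student's law holds for every fixed nonzero error vector, by rotation invariance. Zhang, Ding, Zhou and Wang [14] prove approximate versions for designs with independent sub-Gaussian rows. Jeong and Rothenhäusler [7] derive asymptotic $t$-tests for matching weights, using whitened features and a specific model of random perturbations. In these works the degrees of freedom come from counting rows, which here would mean counting features. Kernel embeddings have infinitely many coordinates, with unknown dependence and very unequal scales, so no such count is available.

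### 1.2 Contributions of the paper

1. In Section 2, we define a number of degrees of freedom $\nu\in[1,c]$ from the source Gram matrix.
2. In Section 3, we prove that the partial correlation between a class and an arbitrary contamination exceeds $t/\sqrt\nu$ with probability $O(1/t)$. No moment, isotropy or dimension condition is needed. This gives finite-sample confidence intervals that require no bound on $\alpha_0^*$.
3. In Section 3.2, we show that the tail $1/t$ and the length of the intervals cannot be improved in order.
4. In Section 4, we show that $\nu$ is typically at least of order $c/(1+\log(1/\lambda_{\min}))$, and we treat Gaussian classes with the Gaussian kernel.

## 2 Residual and degrees of freedom

Let $\Phi$ be a fixed mapping from $\mathcal X$ into the unit ball of a separable Hilbert space $\mathcal H$, extended to distributions by taking expectations. Write $\phi_i=\Phi(\hat{\mathbb P}_i)$ for the empirical class embeddings. Let $G$ be their Gram matrix, $\lambda_{\min}$ its smallest eigenvalue, and $\Theta=G^{-1}$ when the inverse exists. Set
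$$\tilde\alpha=\underset{\alpha\in\mathbb R^c}{\arg\min}\Big\|\sum_i\alpha_i\phi_i-\Phi(\hat{\mathbb Q})\Big\|,\qquad r=\Big\|\sum_i\tilde\alpha_i\phi_i-\Phi(\hat{\mathbb Q})\Big\|.$$
The vector $\tilde\alpha$ equals the soft-DFM estimate of [5] whenever it is nonnegative with sum at most one. In all cases it serves as the centre of our intervals.

The unit vector $\psi_i=\Theta_{ii}^{-1/2}\sum_j\Theta_{ij}\phi_j$ is the direction of the component of $\phi_i$ orthogonal to the other classes. We have $\tilde\alpha_i=\sqrt{\Theta_{ii}}\langle\psi_i,\Phi(\hat{\mathbb Q})\rangle$. The *partial correlation* of $z\in\mathcal H$ with class $i$ is
$$\rho_i(z)=\frac{\langle z,\psi_i\rangle}{\operatorname{dist}(z,\operatorname{span}\{\phi_j:j\ne i\})}\in[-1,1],$$
with $0/0=0$. When $n=m=\infty$ and $r>0$, Pythagoras' theorem gives
$$\tilde\alpha_i-\alpha_i^*=r\sqrt{\Theta_{ii}}\,\frac{\rho_i}{\sqrt{1-\rho_i^2}},\qquad\rho_i=\rho_i(\Phi(\mathbb Q_0)).$$
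Everything on the right is observed except $\rho_i$.

**Definition 1.** Let $R_{ij}=\langle\psi_i,\psi_j\rangle=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The number of degrees of freedom of the source is
$$\nu=\frac{c^2}{\sum_{i,j}R_{ij}^2}\in[1,c].$$

This is a ratio $(\operatorname{tr}R)^2/\operatorname{tr}R^2$ of Satterthwaite's type [13]. It has a direct meaning in the cytometry protocol of [5], where one class at a time is withheld from the source and acts as the contaminant. If class $j$ is withheld, its partial correlation with class $i$ is exactly $-R_{ij}$ (Lemma A.1). Thus, apart from a diagonal term $1/c$, the quantity $1/\nu$ is the mean square of the partial correlations in that protocol.

## 3 Theoretical guarantees

The main result says that these leave-one-class-out correlations set the scale for every contamination, including those that look nothing like a class. The proofs for this section are in Appendix A.

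**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\phi_1,\dots,\phi_c$ be i.i.d. vectors with any law on a separable Hilbert space, and let $z$ be any fixed vector. Then for all $t\ge1$,*
$$\Pr\Big(G\text{ is invertible and }|\rho_1(z)|>\frac t{\sqrt\nu}\Big)\le\frac{C_0}t.$$

The proof opposes two positivity properties. Given all the other classes, the normalised residuals of two classes $a$ and $b$ are i.i.d. If both tend to correlate with $z$, then suitably weighted averages of their inner product must be large and positive. But this inner product equals $-R_{ab}$, and $R$ is positive semidefinite with unit diagonal, which bounds such averages from above. Most of the work lies in building weights for which both arguments apply at the random scale $\nu^{-1/2}$.

**Theorem 2.** *Assume $(\mathcal{CLS})$ and $(\mathcal{RC})$. For $\delta\in(0,1)$, put*
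$$\mu=\frac{C_0}{\delta\sqrt\nu},\qquad\eta=\Big(1+\sqrt{2\log(1/\delta)}\Big)\sqrt{\frac1n+\frac1m}.$$
*For each class $i$, with probability at least $1-2\delta$,*
$$|\tilde\alpha_i-\alpha_i^*|\le\sqrt{\Theta_{ii}}\;\frac{\mu r+\eta}{\sqrt{1-\mu^2}}. \tag{1}$$
*The right-hand side is read as $+\infty$ if $G$ is singular or $\mu\ge1$.*

At a fixed confidence level, once $\nu$ exceeds a constant, the contamination therefore costs $O(r\sqrt{\Theta_{ii}/\nu})$. This is the standard error of a regression coefficient with $\nu$ residual degrees of freedom.

*Remark 1.* The theorem also applies with the constraint $\sum_i\alpha_i=1$ of hard DFM. Append a constant coordinate to $\Phi$, which leaves the sampling error unchanged, and let it tend to infinity. In the limit, $r$ is the distance to the affine hull of the classes and $\Theta$ is the pseudo-inverse of the centred Gram matrix. In the notation of [5], $\Theta_{ii}\le1/\Delta_{\min}$.

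*Remark 2.* Inequality (1) cannot hold for all classes simultaneously. Take $n=m=\infty$ and a population with an atom of mass $1/c$ at $\mathbb Q_0$, its other draws having nearly orthogonal embeddings. With probability about $1/e$, exactly one class equals $\mathbb Q_0$. Then $r=0$ and $\nu\approx c$, while that class has bias $\alpha_0^*$.

### 3.1 Comparison to related literature

The argument behind Corollary 1 of [5] bounds the asymptotic $\ell_2$ error by $\alpha_0^*\|\Pi\Phi(\mathbb Q_0)\|/\sqrt{\lambda_{\min}}$, where $\Pi$ projects onto the span of the classes. Under $(\mathcal{RC})$, symmetry and Markov's inequality give a bias of at most $\alpha_0^*/\sqrt{\delta c\lambda_{\min}}$ for a single class, with probability $1-\delta$.

These bounds involve unknown quantities. To turn them into intervals, one must postulate a contamination level, and then pay for it even on clean data. Inequality (1) involves only observed quantities. On clean data $r\le\eta$ with probability at least $1-\delta$, so the interval shrinks to the order of the sampling error without the user knowing that the data are clean.

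Compared with [7, 14], Theorem 1 assumes nothing about the joint law of the coordinates of a regressor and uses only independence between regressors. In exchange, it gives a tail bound in place of Student's law. Proposition 1 shows that this loss is unavoidable.

### 3.2 Optimality

**Proposition 1.** *For every $t\ge1$, the supremum of the probability in Theorem 1, over $c$, the law and $z$, is at least $1/t$.*

The next result applies to all procedures, whether or not they use feature matching, and to every order of magnitude of $\nu$.

**Proposition 2.** *Let $c\ge2$, $1\le k\le c$ and $n=m=\infty$. There are a feature mapping, a population with $\frac1{k+2}\le\mathbb E[1/\nu]\le\frac2k$, and targets indexed by $\varepsilon>0$, with the following property. If an interval $I(\mathbb P_1,\dots,\mathbb P_c,\mathbb Q)$ covers $\alpha_1^*$ with probability at least $0.95$ whenever $(\mathcal{CLS})$ and $(\mathcal{RC})$ hold, then on these targets*
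$$\liminf_{\varepsilon\to0}\ \Pr\Big(|I|\ge\tfrac18\,r\sqrt{\Theta_{11}/\nu}>0\Big)\ge\tfrac12 .$$

## 4 Algorithm and applications

Computing (1) takes one inversion of the Gram matrix that DFM already uses, together with the norm of the target embedding. Random Fourier features are covered by conditioning on the frequencies. A bandwidth selected from a finite grid is covered by a union bound.

The intervals are informative only when $\nu$ is large. If $\mathcal H$ has dimension $D$ and $G$ is almost surely invertible, then $\mathbb E[1/\nu]\ge1/(D-c+2)$. Spare dimensions are therefore necessary, which agrees with the lack of robustness of classifier features noted in [5]. In the other direction, ill-conditioning reduces $\nu$ only logarithmically. The proofs for this section are in Appendix B.

**Theorem 3.** *Let $\phi_1,\dots,\phi_{2L}$ be i.i.d. and almost surely linearly independent. Let $\nu_c$ and $\Lambda_c=\mathbb E\log(G_{11}\Theta_{11})$ refer to the first $c$ vectors. Then*
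$$\frac1L\sum_{c=L+1}^{2L}\mathbb E\frac1{\nu_c}\le\frac{1+\Lambda_{2L}}L.$$
*For vectors in the unit ball, $\Lambda_c\le\mathbb E\log(1/\lambda_{\min})$.*

**Corollary 1.** *Let $\mathbb P_i=\mathcal N(x_i,I_d)$ with i.i.d. means $x_i\sim\mathcal N(0,s^2I_d)$, let $\Phi$ be a Gaussian kernel embedding, and let $n=\infty$. For $L\ge2$, the average in Theorem 3 is at most $C'L^{-1+1/d}\log L$, where $C'$ depends on $d$, $s$ and the bandwidth.*

Thus, for Gaussian classes in dimension $d\ge2$, the degrees of freedom grow polynomially for most values of $c$.

## 5 Conclusion

When the source classes are a random sample, the observable part of a contamination bounds the bias caused by its unobservable part. The conversion factor is read from the source alone, and the statement holds for every feature mapping and every population of classes.

The results determine orders of magnitude. We have not optimised $C_0$, and the value given by the proof is too large for numerical use with few classes. The intervals concern individual known classes and do not identify the total contamination mass.

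## A Proofs

The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Deterministic lemmas

Fix a finite linearly independent family $(\phi_a)_{a\in S}$, with $\psi_a$ and $R_{ab}$ as in Section 2. Put
$$N=\sum_a\psi_a\otimes\psi_a,\qquad|x|_N=\langle x,Nx\rangle^{1/2},\qquad k_a=|\psi_a|_N^2=\sum_bR_{ab}^2,\qquad F=\|N\|_{\rm HS}.$$
Then $F^2=\sum_ak_a=\sum_{a,b}R_{ab}^2$ and $1\le k_a\le F$. A superscript $(b)$ denotes a quantity computed for the family $S\setminus\{b\}$. Let $\Pi_b$ be the orthogonal projection onto $\psi_b^\perp$.

**Lemma A.1.** *For distinct $a,b,d\in S$:*

*(i) We have $\langle\psi_a^{(b)},\psi_b^{(a)}\rangle=-R_{ab}$, and*
$$\psi_a^{(b)}=\frac{\psi_a-R_{ab}\psi_b}{\sqrt{1-R_{ab}^2}},\qquad\psi_a=\frac{\psi_a^{(b)}+R_{ab}\psi_b^{(a)}}{\sqrt{1-R_{ab}^2}}.$$

*(ii) $N^{(b)}=\Pi_bN\Pi_b+M_b$, where $M_b\succeq0$, $M_b\psi_b=0$ and $\operatorname{tr}M_b\le k_b$.*

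*(iii) $|F-F^{(b)}|\le k_b$.*

*(iv) If $|R_{ab}|\ge\frac12$, then $(R_{ab}^{(d)})^2+(R_{ad}^{(b)})^2+(R_{bd}^{(a)})^2\ge\frac19$.*

*Proof.* (i) The vector $\psi_a-R_{ab}\psi_b$ is orthogonal to $\psi_b$, so it lies in the span of the family $S\setminus\{b\}$. It is orthogonal to $\phi_d$ for $d\ne a,b$, and has positive inner product with $\phi_a$. This proves the formula for $\psi_a^{(b)}$. The other two identities follow by substitution.

(ii) By (i), the identity holds with $M_b=\sum_{d\ne b}R_{db}^2\,\psi_d^{(b)}\otimes\psi_d^{(b)}$.

(iii) Let $f=\|\Pi_bN\Pi_b\|_{\rm HS}\le F$. By (ii), $f\le F^{(b)}\le f+k_b$. Cauchy–Schwarz for the form $N$ gives $\|\Pi_bN\psi_b\|^2\le k_bf$. Hence
$$F^2=f^2+2\|\Pi_bN\psi_b\|^2+k_b^2\le(f+k_b)^2.$$
Both $F$ and $F^{(b)}$ thus lie in $[f,f+k_b]$.

(iv) The conclusion is symmetric, so we may assume that $s=|R_{ab}|$ is the largest of the three absolute correlations. Let $p=|R_{ad}R_{bd}|\le s^2$. By (i),
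$$|R_{ab}^{(d)}|=\frac{|R_{ab}-R_{ad}R_{bd}|}{\sqrt{(1-R_{ad}^2)(1-R_{bd}^2)}}\ge\frac{s-p}{1-p}\ge\frac s{1+s}\ge\frac13.\qquad\square$$

We will discard classes with large $k_a$ by a cutoff. The next lemma shows that this cutoff is stable, on average, under deletion of another class.

**Lemma A.2.** *Let $\lambda\ge1$ and $A\subseteq S$. Put $\kappa_a=(1-k_a/\lambda)_+$ and $\kappa_{ab}=\kappa_a^{(b)}\kappa_b^{(a)}$. Then*
$$\sum_{a\ne b\in A}\Big(\kappa_{ab}R_{ab}^2+|R_{ab}|\,|\kappa_{ab}-\kappa_a\kappa_b|\Big)\le C\sum_{a\in A}\min(k_a,\lambda).$$

*Proof.* **Pairs with $|R_{ab}|\ge\frac12$.** Each summand is at most 2, and each $a$ has at most $4k_a$ such partners. This suffices when $k_a<\lambda$.

If $k_a\ge\lambda$, then $\kappa_a=0$, and only the set $\Gamma$ of partners with $\kappa_{ab}>0$ contributes. Every $b\in\Gamma$ satisfies $k_a^{(b)}<\lambda$ and $k_b^{(a)}<\lambda$. Summing Lemma A.1(iv) over ordered pairs $b\ne d$ in $\Gamma$ gives $|\Gamma|(|\Gamma|-1)/9\le3\lambda|\Gamma|$. Hence $|\Gamma|\le28\lambda$.

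**Pairs with $|R_{ab}|<\frac12$.** By Lemma A.1(i) and (ii),
$$k_a^{(b)}=|\psi_a^{(b)}|_N^2+\frac{\langle\psi_a,M_b\psi_a\rangle}{1-R_{ab}^2}. \tag{2}$$
If $\kappa_{ab}>0$, then $|\psi_a^{(b)}|_N$ and $|\psi_b^{(a)}|_N$ are at most $\sqrt\lambda$. The formula for $\psi_a$ in Lemma A.1(i) then gives $k_a,k_b\le3\lambda$. So only pairs in $B=\{a\in A:k_a\le3\lambda\}$ contribute.

For such pairs, expanding $|\psi_a^{(b)}|_N^2$ shows that it differs from $k_a$ by at most $C\lambda|R_{ab}|$. By (2),
$$|\kappa_a^{(b)}-\kappa_a|\le C|R_{ab}|+\frac C\lambda\langle\psi_a,M_b\psi_a\rangle.$$
The tensors $\psi_a\otimes\psi_a$, $a\in B$, have Gram matrix $(R_{ad}^2)_{a,d\in B}$. Its entries are nonnegative and its row sums are at most $3\lambda$, so its operator norm is at most $3\lambda$. Therefore
$$\sum_{a\in B}\langle\psi_a,M_b\psi_a\rangle^2\le3\lambda\|M_b\|_{\rm HS}^2\le3\lambda k_b^2.$$
For $b\in B$, Cauchy–Schwarz now gives
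$$\sum_{a\in B}|R_{ab}|\langle\psi_a,M_b\psi_a\rangle\le\sqrt{k_b}\,\sqrt{3\lambda}\,k_b\le3\lambda k_b.$$
Since $|\kappa_{ab}-\kappa_a\kappa_b|\le|\kappa_a^{(b)}-\kappa_a|+|\kappa_b^{(a)}-\kappa_b|$, these pairs contribute at most $C\sum_{b\in B}k_b$. Finally, $k_b\le3\min(k_b,\lambda)$ on $B$. $\square$

The following lemma lets us sum over all possible scales of $\nu$ without a logarithmic loss.

**Lemma A.3.** *For every $K>0$,*
$$\sum_{a:\,F^{(a)}\le K}\min\Big(\frac{k_a}{(F^{(a)})^2},\frac2K\Big)\le C.$$

*Proof.* The indices with $F^{(a)}\ge F/10$ contribute at most $100\sum_ak_a/F^2=100$. Let $H$ be the set of the remaining indices in the sum. We may assume that it is nonempty, so that $K\ge1$.

Take distinct $a,b\in H$. Lemma A.1(iii) gives $k_b\ge0.9F$. Writing $\psi_b=R_{ab}\psi_a+\Pi_a\psi_b$ and using Lemma A.1(ii),
$$\sqrt{0.9F}\le|\psi_b|_N\le|R_{ab}|\sqrt{k_a}+\sqrt{F^{(a)}}\le\big(|R_{ab}|+\sqrt{0.1}\big)\sqrt F.$$
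Hence $|R_{ab}|\ge\frac12$. Summing Lemma A.1(iv) over the triples in $H$ gives
$$\frac19\binom{|H|}3\le\sum_{d\in H}(F^{(d)})^2\le|H|K^2.$$
Thus $|H|\le2+8K\le10K$, and $H$ contributes at most 20. $\square$

The last lemma provides the test function.

**Lemma A.4.** *For $0<\theta\le2$, let*
$$\omega(u)=\frac{u^2}{u^2+\theta^2},\qquad w(u)=\frac{u\,(1-4u^2)_+}{u^2+\theta^2}.$$
*Then $|w|\le1/\theta$ and $\omega(u)\le uw(u)+4u^2$. Moreover, for $u,v,g\in(-1,1)$ and*
$$\bar u=\frac{u-gv}{\sqrt{(1-g^2)(1-v^2)}},\qquad\bar v=\frac{v-gu}{\sqrt{(1-g^2)(1-u^2)}},$$
*we have*
$$|w(\bar u)w(\bar v)-w(u)w(v)|\le\frac{C|g|}{\theta^2}+\frac C\theta\sqrt{\omega(u)\omega(v)}. \tag{3}$$

*Proof.* Put $h(u)=|u|/(u^2+\theta^2)$. Then $|w|\le h\le\sqrt\omega/\theta\le1/\theta$ and $uw(u)=\omega(u)(1-4u^2)_+$, which gives the first two claims. Also, $w$ is Lipschitz, with $|w'(u)|\le3/(u^2+\theta^2)$ almost everywhere.

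Inequality (3) is immediate if $|g|>0.1$. Assume $|g|\le0.1$ and, by symmetry, $|u|\le|v|$. Then $|\bar v|\ge0.9|v|$. If $|v|\ge0.6$, both products vanish.

Otherwise $|\bar v|\le2|v|$, so $|w(\bar v)|\le Ch(v)$. We can write $\bar u=\beta(u-gv)$ with $1\le\beta\le1+C(g^2+v^2)$. Comparing both $w(\bar u)$ and $w(u)$ with $w(\beta u)$ gives
$$|w(\bar u)-w(u)|\le\frac{C|gv|}{\theta^2}+C(g^2+v^2)h(u).$$
Multiply by $h(v)$ and use $|v|h(v)\le1$:
$$|w(\bar u)-w(u)|\,h(v)\le\frac{C|g|}{\theta^2}+C|v|h(u).$$
Since $|v|\le\sqrt{5\omega(v)}$, this is bounded by the right-hand side of (3). The same computation bounds $h(u)|w(\bar v)-w(v)|$. Adding the two bounds proves (3). $\square$

### A.2 Proof of Theorem 1

The event is empty for $c=1$, so let $c\ge2$. Draw one more independent copy $\phi_{c+1}$ and put $S=\{1,\dots,c+1\}$.

We may assume that $z,\phi_1,\dots,\phi_{c+1}$ are almost surely linearly independent. Indeed, in $\mathcal H\oplus\mathbb R^{c+1}\oplus\mathbb R$, replace $\phi_i$ by $(\phi_i,\varepsilon g_i,0)$ with independent standard Gaussian $g_i$, and replace $z$ by $(z,0,\varepsilon)$. On the event in the theorem, the original $G$ is invertible and the denominator of $\rho_1$ is nonzero. By continuity, the perturbed event holds for all small $\varepsilon$, and Fatou's lemma transfers the bound.

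From now on, quantities without superscript refer to $S$. Fix $a=1$ and $b=c+1$, and let $U$ be the family indexed by $S\setminus\{a,b\}$. The observed family is $S\setminus\{b\}$, so $\nu^{-1/2}=F^{(b)}/c$.

Let $\hat z$ be the normalised component of $z$ orthogonal to $U$, and put
$$x_a=\psi_a^{(b)},\quad x_b=\psi_b^{(a)},\quad u_a=\langle\hat z,x_a\rangle,\quad u_b=\langle\hat z,x_b\rangle,\quad g=\langle x_a,x_b\rangle=-R_{ab}.$$
The partial correlation in the theorem is $u_a$. By Lemma A.1(i), the partial correlation within $S$ is
$$\rho_a=\frac{u_a-gu_b}{\sqrt{(1-g^2)(1-u_b^2)}}, \tag{4}$$
and symmetrically for $\rho_b$.

**Step 1: scales.** Call an integer $j$ admissible if $\sqrt c\le2^j\le2c/t$. For such $j$, define
$$\theta_j=\frac{t2^j}c\le2,\qquad\lambda_j=\frac{t4^j}c\ge1,\qquad A_j=\{d\in S:2^{j-1}<F^{(d)}\le2^j\},$$
$$Z_j=\frac1{c(c+1)\theta_j^2}\,\mathbb E\sum_{d\in A_j}\min(k_d,\lambda_j).$$
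The sets $A_j$ are disjoint. Lemma A.3 with $K=2c/t$ gives
$$\sum_jZ_j\le\frac1{t^2}\,\mathbb E\sum_j\sum_{d\in A_j}\min\Big(\frac{k_d}{4^j},\frac tc\Big)\le\frac C{t^2}. \tag{5}$$

**Step 2: one scale.** Fix an admissible $j$. Take $\omega,w$ with $\theta=\theta_j$, and the cutoffs $\kappa$ with $\lambda=\lambda_j$. Put
$$\xi_a=\mathbf 1\{b\in A_j\}\,\kappa_a^{(b)},\qquad\xi_b=\mathbf 1\{a\in A_j\}\,\kappa_b^{(a)}.$$
The condition $b\in A_j$ concerns the family $S\setminus\{b\}$. Hence $(x_a,u_a,\xi_a)$ is a function of $(U,\phi_a)$, and $(x_b,u_b,\xi_b)$ is the same function of $(U,\phi_b)$. The two triples are therefore i.i.d. given $U$. Define
$$q_j=\mathbb E[\xi_a\omega(u_a)\mid U],\qquad X_j=\mathbb Eq_j^2=\mathbb E[\xi_a\xi_b\,\omega(u_a)\omega(u_b)].$$
We claim that
$$X_j\le CZ_j. \tag{6}$$

Note that $\xi_a\xi_b=\mathbf 1\{a,b\in A_j\}\kappa_{ab}$. By exchangeability, an expectation for the pair $(a,b)$ equals the expected average over all $c(c+1)$ ordered pairs. Lemma A.2 thus gives
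$$\mathbb E[\xi_a\xi_bg^2]+\mathbb E\big[\mathbf 1\{a,b\in A_j\}\,|g|\,|\kappa_{ab}-\kappa_a\kappa_b|\big]\le C\theta_j^2Z_j. \tag{7}$$

From $\omega(u)\le uw(u)+4u^2$ we get
$$q_j\le\big\langle\hat z,\mathbb E[\xi_aw(u_a)x_a\mid U]\big\rangle+4\big\langle\hat z\otimes\hat z,\mathbb E[\xi_a\,x_a\otimes x_a\mid U]\big\rangle.$$
For bounded i.i.d. vectors $Y,Y'$, we have $\|\mathbb EY\|^2=\mathbb E\langle Y,Y'\rangle$. Apply Cauchy–Schwarz to both terms above, and use this identity conditionally on $U$:
$$X_j\le2\,\mathbb E[\xi_a\xi_b\,w(u_a)w(u_b)\,g]+32\,\mathbb E[\xi_a\xi_bg^2]. \tag{8}$$
The last term is at most $CZ_j$, by (7) and $\theta_j\le2$.

In the first term, replace $w(u_a)w(u_b)$ by $w(\rho_a)w(\rho_b)$. By (3), (4), Cauchy–Schwarz and (7), the error is at most
$$\frac C{\theta_j^2}\mathbb E[\xi_a\xi_bg^2]+\frac C{\theta_j}\sqrt{X_j\,\mathbb E[\xi_a\xi_bg^2]}\le CZ_j+C\sqrt{X_jZ_j}.$$
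Next replace $\kappa_{ab}$ by $\kappa_a\kappa_b$. By (7) and $|w|\le1/\theta_j$, this costs at most $CZ_j$.

The expectation has now become $-\mathbb E[W_aW_bR_{ab}]$, where
$$W_d=\mathbf 1\{d\in A_j\}\,\kappa_d\,w(\rho_d),\qquad d\in S.$$
Each $W_d$ is defined from $S$ and $d$ alone, without reference to a second index. Since $R$ is positive semidefinite with unit diagonal,
$$-\sum_{d\ne d'}W_dW_{d'}R_{dd'}\le\sum_dW_d^2\le\frac{|A_j|}{\theta_j^2}.$$
As $\min(k_d,\lambda_j)\ge1$, exchangeability gives $-\mathbb E[W_aW_bR_{ab}]\le Z_j$. So (8) yields $X_j\le CZ_j+C\sqrt{X_jZ_j}$, which implies (6).

**Step 3: conclusion.** We must bound the probability of $E=\{|u_a|>tF^{(b)}/c\}$. The $c$ exchangeable numbers $k_d^{(b)}$ sum to $(F^{(b)})^2$. By Markov's inequality, the event
$$E'=\Big\{k_a^{(b)}\le\frac{t\,(F^{(b)})^2}{2c}\Big\}$$
has probability at least $1-2/t$.

On $E\cap E'$, choose $j$ with $2^{j-1}<F^{(b)}\le2^j$. Since $|u_a|\le1$, we have $\sqrt c\le F^{(b)}<c/t$, so $j$ is admissible. At this scale, $\xi_a\ge\frac12$ and $|u_a|>\theta_j/2$. Hence $\xi_a\omega(u_a)\ge\frac1{10}$.

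On the same event, $k_a^{(b)}\le F^{(b)}/2$. Let $F_U$ be the value of $F$ for the family $U$. Lemma A.1(iii) gives $|F^{(b)}-F_U|\le F^{(b)}/2$, and so $2^j\in[\frac23F_U,4F_U]$. Thus $j$ belongs to a set $J(U)$ of at most three admissible integers, determined by $U$. Using (5) and (6),
$$\Pr(E)\le\frac2t+10\,\mathbb E\sum_{j\in J(U)}q_j\le\frac2t+10\Big(3\sum_jX_j\Big)^{1/2}\le\frac{C_0}t.\qquad\square$$

### A.3 Proof of Theorem 2

Put $z=\Phi(\mathbb Q_0)$ and write $\Phi(\hat{\mathbb Q})=\sum_j\alpha_j^*\phi_j+\alpha_0^*z+\zeta$. Condition on the distributions and on $\alpha^*$. Then $\zeta$ is a centred weighted sum of independent vectors from the unit ball, and the squared weights sum to at most $1/m+1/n$. Hence $\mathbb E\|\zeta\|\le\sqrt{1/m+1/n}$. As in [5], McDiarmid's inequality gives $\|\zeta\|\le\eta$ with probability at least $1-\delta$.

Given $\mathbb Q_0$ alone, the $\phi_j$ are i.i.d. By Theorem 1, outside an event of probability at most $\delta$, either $G$ is singular or $|\rho_i(z)|\le\mu$.

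Suppose that both bounds hold, with $G$ invertible and $\mu<1$. Let $\perp$ denote the component orthogonal to all the classes, and put $T=\mu/\sqrt{1-\mu^2}$. The squared denominator of $\rho_i(z)$ is $\langle z,\psi_i\rangle^2+\|z^\perp\|^2$, so $|\langle z,\psi_i\rangle|\le T\|z^\perp\|$. Since $r=\|\alpha_0^*z^\perp+\zeta^\perp\|$,
$$\frac{|\tilde\alpha_i-\alpha_i^*|}{\sqrt{\Theta_{ii}}}=|\langle\psi_i,\alpha_0^*z+\zeta\rangle|\le Tr+T\|\zeta^\perp\|+|\langle\psi_i,\zeta\rangle|\le Tr+\sqrt{1+T^2}\,\eta.$$
This is (1). $\square$

### A.4 Proof of Proposition 1

Fix $p<1/t$ and work in $\mathbb R^c\oplus\mathbb R^L$. With probability $p$, a vector is of the first type, equal to $((\varepsilon^jg_j)_{j\le c},0)$ with $g$ standard Gaussian. Otherwise it is standard Gaussian in the second summand. Let $z=((\varepsilon^j)_{j\le c},0)$, and let $M$ be the number of vectors of the first type.

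Suppose that $\phi_1$ is of the first type. By Gaussian elimination, the other $M-1$ vectors of that type almost surely span a space with a basis $e_i+O(\varepsilon)$, $i<M$. Modulo this space, each of $\phi_1$ and $z$ has the form $\varepsilon^M(\gamma e_M+O(\varepsilon))$, with its own $\gamma\ne0$. Hence $|\rho_1(z)|\to1$ as $\varepsilon\to0$.

The matrix $R$ is block diagonal, and its second block tends to the identity in probability as $L\to\infty$. So $1/\nu\le(M^2+c)/c^2+o(1)$, and this bound tends in probability to $p^2<1/t^2$ as $c\to\infty$. The supremum is therefore at least $p$, for every $p<1/t$. $\square$

### A.5 Proof of Proposition 2

Let $D=c+k$, $\mathcal X=\{\pm e_1,\dots,\pm e_D\}$ and $\Phi(x)=x$. For $\|v\|_\infty\le1/D$, let $P_v(\pm e_j)=(1/D\pm v_j)/2$. The map $v\mapsto P_v$ is affine and $\Phi(P_v)=v$. Within this family, observing a distribution is thus the same as observing its embedding.

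Let $\mathbb P_i=P_{\phi_i}$, with $\phi_i$ i.i.d. and uniform on the sphere of radius $1/D$. Let $\mathbb Q_0=P_{\varepsilon g}$ for an independent standard Gaussian $g$, replacing $\varepsilon g$ by 0 when it is out of range. By Lemma A.1(i), $-R_{12}$ is the inner product of two independent uniform unit vectors in dimension $k+2$. Hence
$$\mathbb E\frac1\nu=\frac1c+\Big(1-\frac1c\Big)\frac1{k+2}.$$

The targets in the statement use $\alpha_0=\frac12$ and $\alpha_i=\frac1{2c}$. Compare them with the proportions
$$\alpha_i'=\alpha_i+\frac{\varepsilon\,\Theta_{i1}}{4\sqrt{\Theta_{11}}},\qquad\alpha_0'=1-\sum_{i\ge1}\alpha_i',$$
reverting to $\alpha$ if $\alpha'$ is not a probability vector. Both instances satisfy the hypotheses, and both exceptional cases have vanishing probability as $\varepsilon\to0$.

Given the classes, the law of $\frac2\varepsilon(\Phi(\mathbb Q)-\sum_i\alpha_i\phi_i)$ tends in total variation to $\mathcal N(0,I)$ in the first instance and to $\mathcal N(\psi_1/2,I)$ in the second. These limits are at total variation distance less than $0.2$. In the first instance, $I$ therefore contains both $\alpha_1$ and $\alpha_1'$ with probability at least $0.7-o(1)$. With the same probability, $|I|\ge\varepsilon\sqrt{\Theta_{11}}/4$.

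In that instance we also have $\mathbb E[r^2/\nu]\le\frac{\varepsilon^2k}4\cdot\frac2k=\varepsilon^2/2$. Hence $0<r/\sqrt\nu\le2\varepsilon$ with probability at least $7/8-o(1)$. Intersecting the two events proves the claim. $\square$

## B Properties of $\nu$

**Finite dimension.** Given the other $c-2$ classes, $-R_{12}=\langle x,x'\rangle$ for i.i.d. unit vectors $x,x'$ in a space of dimension $D-c+2$. Its conditional second moment is $\|\mathbb E\,x\otimes x\|_{\rm HS}^2$. This is at least $1/(D-c+2)$, because $\mathbb E\,x\otimes x$ has trace one. Finally, $\mathbb E[1/\nu]\ge\mathbb ER_{12}^2$.

**Proof of Theorem 3.** The argument is a linear version of the telescoping used in the pinning lemma of [9, 10]. Let $d_c=\operatorname{dist}(\phi_1,\operatorname{span}\{\phi_2,\dots,\phi_c\})$, and let $R^{[c]}$ be the matrix $R$ of the first $c$ vectors. Then $d_1^2=G_{11}$, and $d_c^{-2}$ is the value of $\Theta_{11}$ for those vectors. Lemma A.1(i) gives $d_c^2=d_{c-1}^2\big(1-(R_{1c}^{[c]})^2\big)$, and so
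$$\sum_{c=2}^{2L}(R_{1c}^{[c]})^2\le\log\frac{d_1^2}{d_{2L}^2}.$$
By exchangeability, $\mathbb E[1/\nu_c]\le1/c+\mathbb E(R_{1c}^{[c]})^2$. Summing over $L<c\le2L$ proves the inequality. The last assertion follows from $G_{11}\le1$ and $\Theta_{11}\le1/\lambda_{\min}$. $\square$

**Proof of Corollary 1.** For bandwidth $\sigma$, the entry $G_{ij}$ is proportional to $\exp\big(-\|x_i-x_j\|^2/(2\sigma^2+4)\big)$, so $G$ is almost surely invertible. After rescaling the means and the embeddings, we may take
$$\phi_i=e^{-\|x_i\|^2/2}\big(x_i^\beta/\sqrt{\beta!}\big)_{\beta\in\mathbb N^d},$$
which is a unit vector.

Condition on $x_2,\dots,x_c$ and let $\ell=\lceil c^{1/d}\rceil$. Since $\ell^d\ge c$, some unit vector supported on $\{0,\dots,\ell-1\}^d$ is orthogonal to $\phi_2,\dots,\phi_c$. Testing $\phi_1$ against it gives $d_c\ge e^{-\|x_1\|^2/2}|p(x_1)|$. Here $p$ is a polynomial of degree less than $\ell$ in each variable, with a coefficient of modulus at least $(\ell\cdot\ell!)^{-d/2}$.

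A Gaussian coordinate $x$ satisfies $\mathbb E\log|x-y|\ge\log(1+|y|)-C'$ uniformly in $y\in\mathbb C$. Every coefficient of a polynomial $q(x)=a\prod_i(x-y_i)$ has modulus at most $|a|\prod_i(1+|y_i|)$. Hence $\mathbb E\log|q(x)|\ge\log|\gamma|-C'\deg q$ for every coefficient $\gamma$ of $q$.

Applying this to one variable at a time gives $\mathbb E\log|p(x_1)|\ge-C'\ell\log\ell$ for $c\ge2$. Thus $\Lambda_c=-2\,\mathbb E\log d_c\le C'c^{1/d}\log c$, and Theorem 3 completes the proof. $\square$
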